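# Short Proofs of Quadratic Convergence for Two Newton-Type Methods Without Isolated Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng proved that two Newton-type methods for monotone complementarity problems reduce their continuation parameter quadratically even when the solutions are not isolated, provided that the parameter tends to zero and the iterates are asymptotically strictly complementary. We give short proofs of both results. For the interior-point method we assume, as he does, a Lipschitz Jacobian, an error bound, and bounded iterates kept in a smaller neighborhood, together with the positive infeasibility tolerance that his proof needs for nonlinear problems. The Newton direction is then bounded by one Taylor expansion in the primal variable. For the Chen-Mangasarian method on monotone linear problems, a sign argument replaces the error bound and the matrix estimates. It applies to every smoothing function in the class and does not require bounded iterates.

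**Keywords:** Complementarity problem, quadratic convergence, error bound, interior-point method, smoothing method.

## 1 Introduction

Let $F$ be a continuously differentiable mapping from $\Re^n$ (or $\Re^n_+$) to $\Re^n$. The complementarity problem (CP) asks for $x,y\in\Re^n$ such that

$$x\ge 0,\quad y\ge 0,\quad x^Ty=0,\quad y=F(x). \tag{1}$$

We write $S$ for the set of $x$ such that $(x,F(x))$ solves (1). This set is closed, and we assume it is nonempty. When $F$ is affine, (1) is a linear CP (LCP).

Continuation methods approach (1) through smooth equations $H_\mu(x,y)=0$ with $\mu\downarrow0$. Their fast local convergence comes from the direction $(u,v)$ defined by

$$H_\mu'(x,y)\begin{bmatrix}u\\ v\end{bmatrix}=-H_0(x,y), \tag{2}$$

where $H_0$ is the pointwise limit of $H_\mu$. Primal-dual interior-point methods use

$$H_\mu(x,y)=\begin{bmatrix}(x_iy_i-\mu)_{i=1}^n\\ F(x)-y\end{bmatrix},\qquad x>0,\ y>0, \tag{3}$$

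and the smoothing methods of Chen and Mangasarian [1] use

$$H_\mu(x,y)=\begin{bmatrix}\big(x_i-\mu g((x_i-y_i)/\mu)\big)_{i=1}^n\\ F(x)-y\end{bmatrix}. \tag{4}$$

Here $g$ belongs to the class $\mathcal{CM}$ of convex, continuously differentiable functions on $\Re$ such that $0<g'<1$ and both $g(-\tau)$ and $g(\tau)-\tau$ tend to $0$ as $\tau\to\infty$. For (4), $H_0(x,y)=(\min\{x,y\},F(x)-y)$.

When the solutions are not isolated, the matrix in (2) can become singular in the limit, and the main difficulty is to show that $(u,v)=O(\mu)$ nonetheless. Ye and Anstreicher [10] proved quadratic convergence of an interior-point method for monotone LCP with a strictly complementary solution. Tseng [8, Prop. 1] treated (3) for monotone nonlinear $F$ under the error bound

$$\operatorname{dist}(x,S)\le\kappa\|\min\{x,F(x)\}\|\quad\text{whenever }\|\min\{x,F(x)\}\|\le\delta, \tag{5}$$

where $\kappa,\delta>0$. He also treated (4) for monotone LCP, under additional conditions on the tails of $g'$ [8, Prop. 2]. His proofs rest on six lemmas and on the theorem that (5) holds for every affine $F$. Related results for other smoothing algorithms are due to Engelke and Kanzow [3] for linear programs and to Huang, Qi and Sun [4] for LCP.

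In this paper we prove both propositions of [8] using only calculus and linear algebra. As in [8], we assume that $\mu\to0$ and that the iterates are asymptotically strictly complementary.

For (3), we keep the hypotheses of [8] and two of its ideas: comparison with a nearby solution, and scaling by $x$. The simplification is to eliminate $v$ and read (2) as a perturbed Newton equation for the system $x_iF_i(x)=0$, $i=1,\dots,n$. An inverse of size $O(1/\mu)$ then acts on a Taylor remainder of size $O(\mu^2)$, as in the analysis of regularized Newton methods [6], [5, Lemma 2.1]. This removes the partition of the indices, the distance estimate for $y$, and the separate scaled estimate for $v$. We also write down a stepsize directly, with no quadratic inequality to solve.

For (4) and monotone LCP, we take a different route. If $(u,v)/\mu$ were unbounded, a limit of the normalized directions would produce a vanishing sum whose terms are nonnegative and not all zero. This use of signs is modeled on Stewart's proof that scaled projections are bounded [7]. We combine it with the fact, standard in LCP theory [2], that $z^TMz=0$ implies $M^Tz=-Mz$ when $M$ is positive semidefinite. The argument needs no error bound, no extra condition on $g'$, and no bound on the iterates. In particular it covers $g(\tau)=\ln(e^\tau+1)$, which is excluded in [8].

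Sec. 2 states the method. Secs. 3 and 4 treat (3) and (4), respectively, and can be read independently of each other. Sec. 5 concludes.

We use the Euclidean norm and the induced matrix norm. Minima and inequalities between vectors are componentwise. $X$ and $Y$ are the diagonal matrices with diagonals $x$ and $y$, and $x_I$ is the subvector of $x$ indexed by $I$. Positive (semi)definite matrices need not be symmetric, so $F'(x)$ is positive semidefinite when $F$ is monotone. For quantities depending on the iteration index $t$, $a=O(b)$ means that $\|a\|\le Cb$ for all large $t$, with $C$ independent of $t$.

## 2 The Continuation/Smoothing Method

The iterates are kept in a neighborhood of the zeros of $H_\mu$. For (3) we fix $\beta_1>1$, $\beta_2\ge0$ and use

$$\mathcal N_{\beta,\beta_2}=\{(x,y,\mu)>0:\ \mu/\beta\le x_iy_i\le\beta\mu\ \ \forall i,\ \ \|F(x)-y\|\le\beta_2\mu\}. \tag{6}$$

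For (4) we fix $\beta_1>g(0)$, $\beta_2\ge0$ and use

$$\mathcal N_{\beta,\beta_2}=\{(x,y,\mu):\ \mu>0,\ \ |x_i-\mu g((x_i-y_i)/\mu)|\le\beta\mu\ \ \forall i,\ \ \|F(x)-y\|\le\beta_2\mu\}. \tag{7}$$

Both sets grow with $\beta$. The following is Algorithm 1 of [8].

**Algorithm 1** *Start from $\beta^0\in(0,\beta_1]$ and $(x^0,y^0,\mu^0)\in\mathcal N_{\beta^0,\beta_2}$. At iteration $t=0,1,\dots$, solve (2) at $(x^t,y^t,\mu^t)$ for $(u^t,v^t)$ and set*

$$\hat\mu^t=\inf\{\nu:\ (x^t+\theta u^t,\ y^t+\theta v^t,\ \nu)\in\mathcal N_{\beta_1,\beta_2}\text{ for some }\theta\in[0,1]\}. \tag{8}$$

*Then pass to any $\beta^{t+1}\in(0,\beta_1]$ and $(x^{t+1},y^{t+1},\mu^{t+1})\in\mathcal N_{\beta^{t+1},\beta_2}$ with $\mu^{t+1}\le\hat\mu^t$.*

**Note 1.** The direction is well defined when $F$ is monotone. Eliminating $v$ from (2) leaves a matrix $A+BF'(x)$ with $A,B$ positive diagonal, and $(A+BF'(x))B$ is positive definite.

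**Note 2.** The analysis is local. Like [8], we consider runs for which

$$\mu^t\to0,\qquad \liminf_{t\to\infty}\,(x_i^t+y_i^t)>0\quad\forall i. \tag{9}$$

**Note 3.** In the proofs we take $t$ large and write $x,y,\mu,u,v$ for $x^t,y^t,\mu^t,u^t,v^t$. For both methods, the second block of (2) and the definition of the neighborhood give

$$y+v=F(x)+F'(x)u,\qquad F(x)-y=O(\mu). \tag{10}$$

## 3 Quadratic convergence of the interior-point method

In this section, $H_\mu$ and $\mathcal N_{\beta,\beta_2}$ are given by (3) and (6). The first block of (2) reads

$$Yu+Xv=-Xy. \tag{11}$$

We first bound the direction.

**Lemma 1** *Assume that $F$ is monotone and $F'$ is Lipschitz continuous on $\Re^n_+$, and that (5) holds. If the iterates of Algorithm 1 are bounded and satisfy (9), then $(u^t,v^t)=O(\mu^t)$.*

**Proof.** By (6) and (9), $0<\min\{x_i,y_i\}\le 2x_iy_i/(x_i+y_i)=O(\mu)$. Hence $\min\{x,F(x)\}=O(\mu)$ by (10), and (5) provides an $x^*\in S$, depending on $t$, with $x^*-x=O(\mu)$.

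Let $\Phi(\xi)=(\xi_iF_i(\xi))_{i=1}^n$ and $K=Y+XF'(x)$. By (10) and (11),

$$Ku=-\Phi(x),\qquad \Phi'(x)=K+\operatorname{diag}(F(x)-y)=K+O(\mu).$$

Since $\Phi'$ is Lipschitz continuous on bounded subsets of $\Re^n_+$, Taylor's formula gives

$$0=\Phi(x^*)=\Phi(x)+K(x^*-x)+O(\mu^2)=K(x^*-x-u)+O(\mu^2). \tag{12}$$

By monotonicity and (6), every $s\in\Re^n$ satisfies

$$s^TKXs=\sum_i x_iy_is_i^2+(Xs)^TF'(x)(Xs)\ge(\mu/\beta_1)\|s\|^2 .$$

Thus $K^{-1}=X(KX)^{-1}=O(1/\mu)$, and (12) yields $u=x^*-x+O(\mu)=O(\mu)$. Then $v=O(\mu)$ by (10). ∎

It remains to exhibit one good pair $(\theta,\nu)$ in (8).

**Proposition 1** *Assume that $F$ is monotone and $F'$ is Lipschitz continuous on $\Re^n_+$, and that (5) holds. Let Algorithm 1 use (3) and (6), with $\beta_2>0$ unless $F$ is affine. Assume that $\{(x^t,y^t)\}$ is bounded, that (9) holds, and that $\liminf_{t\to\infty}\beta_1/\beta^t>1$. Then there are $C_1,C_2>0$ such that, for all large $t$,*

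$$\|(u^t,v^t)\|\le C_1\mu^t,\qquad \mu^{t+1}\le C_2(\mu^t)^2 .$$

**Proof.** Lemma 1 supplies $C_1$. Let $\lambda$ be a Lipschitz constant of $F'$, with $\lambda=0$ if $F$ is affine. Fix $\beta<\beta_1$ such that $\beta^t\le\beta$ for large $t$, and fix $\sigma\in(1,\beta_1/\beta)$. Choose $\epsilon>0$ so small that

$$1/\beta-\epsilon\ge\sigma/\beta_1,\qquad \beta+\epsilon\le\sigma\beta_1,\qquad \beta_2+\lambda\epsilon\le\sigma\beta_2 .$$

Put $\alpha=C_1^2\mu^2/\epsilon$, $\theta=1-\alpha/\mu$, and $(x^+,y^+)=(x+\theta u,y+\theta v)$. For large $t$ we have $\theta\in[0,1]$, $(1-\theta)\mu=\alpha$, and $\|(u,v)\|^2\le\epsilon\alpha$. By (11) and (6),

$$x_i^+y_i^+=(1-\theta)x_iy_i+\theta^2u_iv_i\in[(1/\beta-\epsilon)\alpha,\ (\beta+\epsilon)\alpha]\subset[\sigma\alpha/\beta_1,\ \beta_1\sigma\alpha].$$

So $x_i^+$ and $y_i^+$ have a positive product. Their sum is $x_i+y_i+O(\mu)$, which is positive by (9). Hence both are positive. By (10) and Taylor's formula,

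$$\|F(x^+)-y^+\|\le(1-\theta)\|F(x)-y\|+\lambda\|u\|^2\le(\beta_2+\lambda\epsilon)\alpha\le\beta_2\sigma\alpha .$$

Therefore $(x^+,y^+,\sigma\alpha)\in\mathcal N_{\beta_1,\beta_2}$, and (8) gives $\mu^{t+1}\le\sigma\alpha=(\sigma C_1^2/\epsilon)\mu^2$. ∎

This is [8, Prop. 1]. The condition on $\beta_2$ is not displayed there, but it is implicit in the term $\lambda\|u\|^2/(2\beta_2)$ of that proof, and the quadratic rate can fail without it. To see this, take $n=1$, $\beta_2=0$ and $F(x)=2-e^{-x}$, for which $S=\{0\}$ and (5) holds with $\kappa=1$, $\delta=1/2$. Let $\beta^t=1$ and $\mu^t=\beta_1^{-t}$, and define $x^t,y^t>0$ by $y^t=F(x^t)$ and $x^ty^t=\mu^t$. The direction is nonzero and tangent to the graph of the strictly concave function $F$, so only $\theta=0$ is admissible in (8). Thus $\hat\mu^t=\mu^t/\beta_1=\mu^{t+1}$. This run satisfies all the other hypotheses and converges only linearly.

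## 4 Quadratic convergence of the Chen-Mangasarian smoothing method

In this section, $H_\mu$ and $\mathcal N_{\beta,\beta_2}$ are given by (4) and (7) with any $g\in\mathcal{CM}$, and the iterates satisfy (9). We start with some direct consequences of the definitions, of which (13)–(15) also appear in [8].

The function $g(\tau)-\max\{\tau,0\}$ increases for $\tau\le0$, decreases for $\tau\ge0$, and tends to $0$ at $\pm\infty$. It therefore takes values in $[0,g(0)]$, and so

$$\big|a-\nu g((a-b)/\nu)-\min\{a,b\}\big|\le g(0)\nu\qquad\forall a,b\in\Re,\ \nu>0. \tag{13}$$

With (7), this gives $\min\{x,y\}=O(\mu)$. Let $I=\{i:x_i>y_i\}$ and $J=\{i:x_i\le y_i\}$. Since $|x_i-y_i|=x_i+y_i-2\min\{x_i,y_i\}$, it follows from (9) that, for some constant $\rho>0$ and all large $t$,

$$(y_I,x_J)=O(\mu),\qquad |x_i-y_i|\ge\rho\quad\forall i. \tag{14}$$

Let $\tau_i=(x_i-y_i)/\mu$. The first block of (2) is $(1-g'(\tau_i))u_i+g'(\tau_i)v_i=-\min\{x_i,y_i\}$. With $\omega_i=1-g'(\tau_i)$ for $i\in I$ and $\omega_i=g'(\tau_i)$ for $i\in J$, it becomes

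$$y_i+v_i=-\omega_i(u_i-v_i)\quad(i\in I),\qquad x_i+u_i=\omega_i(u_i-v_i)\quad(i\in J). \tag{15}$$

By convexity, $g(0)\ge g(\tau_i)-\tau_ig'(\tau_i)\ge\max\{\tau_i,0\}-\tau_ig'(\tau_i)=|\tau_i|\omega_i$. Hence

$$0<\omega_i\le g(0)\mu/\rho. \tag{16}$$

The next lemma uses only that the weights $\omega_i$ are positive and tend to zero.

**Lemma 2** *Assume that $F(x)=Mx+q$ with $M$ positive semidefinite. If the iterates of Algorithm 1 satisfy (9), then $(u^t,v^t)=O(\mu^t)$.*

**Proof.** Suppose not, and let $r=\|(u,v)\|$. Pass to a subsequence along which $\mu/r\to0$, the sets $I$ and $J$ are fixed, and $(u,v)/r\to(\bar u,\bar v)\ne0$. Dividing (10) and (15) by $r$ and using (14) and (16), we obtain in the limit

$$\bar v=M\bar u,\qquad \bar v_I=0,\qquad \bar u_J=0 .$$

Thus $\bar u^TM\bar u=0$. As $M+M^T$ is symmetric and positive semidefinite, this forces $(M+M^T)\bar u=0$, that is, $M^T\bar u=-\bar v$. Consequently the function

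$$\xi\mapsto\bar v^T\xi+\bar u^TF(\xi)$$

is constant on $\Re^n$. Its value at $\xi=x$ is $\bar v_J^Tx_J+\bar u_I^Ty_I+O(\mu)$, which tends to zero by (14). So the constant is zero. Now take $\xi=x+u$, where $F(\xi)=y+v$ by (10). Using (15), we get

$$0=\sum_{i\in J}\bar v_i(x_i+u_i)+\sum_{i\in I}\bar u_i(y_i+v_i)=-\sum_{i=1}^n\omega_i(\bar u_i-\bar v_i)(u_i-v_i).$$

In the last sum, the terms with $\bar u_i=\bar v_i$ vanish. Every other term is positive for large $t$, because $(u_i-v_i)/r\to\bar u_i-\bar v_i$. There is at least one such term, since $\bar u$ and $\bar v$ have disjoint supports and are not both zero. This is a contradiction. ∎

The full step $\theta=1$ now gives the rate.

**Proposition 2** *Assume that $F$ is monotone and affine. Let Algorithm 1 use (4) and (7), with any $g\in\mathcal{CM}$, $\beta_1>g(0)$ and $\beta_2\ge0$. Assume that (9) holds. Then there are $C_1,C_2>0$ such that, for all large $t$,*

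$$\|(u^t,v^t)\|\le C_1\mu^t,\qquad \mu^{t+1}\le C_2(\mu^t)^2 .$$

**Proof.** Lemma 2 supplies $C_1$. Let $(x^+,y^+)=(x+u,y+v)$, so that $y^+=F(x^+)$. Since $(u,v)\to0$, (14) shows that $x_i^+-y_i^+$ has the sign of $x_i-y_i$ for large $t$. By (15) and (16),

$$|\min\{x_i^+,y_i^+\}|=\omega_i|u_i-v_i|\le C\mu^2,\qquad\text{where } C=2C_1g(0)/\rho .$$

Put $\nu=C\mu^2/(\beta_1-g(0))$. Then (13) gives

$$|x_i^+-\nu g((x_i^+-y_i^+)/\nu)|\le C\mu^2+g(0)\nu=\beta_1\nu .$$

Hence $(x^+,y^+,\nu)\in\mathcal N_{\beta_1,\beta_2}$, and $\mu^{t+1}\le\nu$ by (8). ∎

Proposition 2 contains [8, Prop. 2], which has three further hypotheses:

- the iterates are bounded;
- $g'(-\tau)$ and $1-g'(\tau)$ are at most a constant times $1/\tau$ for $\tau>0$;
- each of these two functions changes by a bounded factor when $\tau$ does.

The second is automatic, as the derivation of (16) shows. The first and third are used in [8, (29)] to make all the $\omega_i$ comparable, a step that also tacitly requires the two tails of $g'$ to be comparable with each other. Lemma 2 never compares the weights.

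## 5 Conclusion

Both convergence results of [8] come down to the estimate $(u,v)=O(\mu)$. For the interior-point method, the products $x_iy_i$ regularize the Newton matrix by an amount of order $\mu$, which under the error bound is enough to absorb the Taylor remainder. For the smoothing method on a monotone LCP there is no remainder to absorb, and it suffices that the weights are positive and tend to zero. Since Lemma 2 argues by contradiction, it gives no explicit value of $C_1$. We have not addressed the question, raised in [8], of when the smoothing iterates satisfy the strict complementarity condition in (9).

## References

[1] Chen, C. and Mangasarian, O. L. (1996), "A class of smoothing functions for nonlinear and mixed complementarity problems," *Comput. Optim. Appl.*, 5, 97–138.

[2] Cottle, R. W., Pang, J.-S., and Stone, R. E. (1992), *The Linear Complementarity Problem*, Academic Press, New York.

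[3] Engelke, S. and Kanzow, C. (2002), "Improved smoothing-type methods for the solution of linear programs," *Numer. Math.*, 90, 487–507.

[4] Huang, Z.-H., Qi, L., and Sun, D. (2004), "Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP," *Math. Programming*, 99, 423–441.

[5] Lee, C.-P. and Wright, S. J. (2026), "Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions," Preprint, arXiv:2602.10470.

[6] Li, D.-H., Fukushima, M., Qi, L., and Yamashita, N. (2004), "Regularized Newton methods for convex minimization problems with singular solutions," *Comput. Optim. Appl.*, 28, 131–147.

[7] Stewart, G. W. (1989), "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, 112, 189–193.

[8] Tseng, P. (2000), "Error bounds and superlinear convergence analysis of some Newton-type methods in optimization," in *Nonlinear Optimization and Related Topics*, edited by G. Di Pillo and F. Giannessi, Kluwer Academic Publishers, 445–462. Statement and equation numbers refer to the version [9].

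[9] Tseng, P. (1998), Preprint version of [8], prepared for *Nonlinear Optimization and Applications 2*, edited by G. Di Pillo and F. Giannessi.

[10] Ye, Y. and Anstreicher, K. (1993), "On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP," *Math. Programming*, 62, 537–551.
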